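# Lempel–Ziv Estimation of the Fisher Information: An Arithmetic Obstruction and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information rate of a simulator is the curvature of a divergence rate. Shi and Rojas estimate it by measuring that divergence with context-tree weighting. This paper asks whether the other classical universal method, Ziv–Merhav cross parsing, measures the same curvature. For Markov sources with positive transition probabilities the answer is arithmetic. At the step size $n^{-1/6}$, the parsing estimator is consistent if and only if the log-probabilities of the cycles of the source do not lie in a lattice. On a lattice source it returns the true matrix times a nonconstant periodic function of $\log n$. For uniform bytes this factor is $3.00$ along one sequence of sample sizes and $0.02$ along another. The failure persists until the step $\varepsilon_n$ is so large that $\varepsilon_n^2\log n\to\infty$. Drawing a random window length for each phrase removes the obstruction and gives a polynomial rate on every source in the class, with no depth parameter.

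**Index Terms.** Fisher information, Lempel–Ziv parsing, Ziv–Merhav estimator, renewal theory, simulation-based inference.

## I. Introduction

When a model can be simulated but its likelihood cannot be evaluated, its Fisher information has to be inferred from samples. One approach estimates divergences between nearby parameter values and fits a quadratic form to them. Berisha and Hero [2] did this for independent observations. Shi and Rojas [1] treated processes with memory, using the context-tree weighting (CTW) divergence estimator of [3]. With central differences at step $n^{-1/6}$, they obtain a mean error of order $n^{-1/3}$.

Shi and Rojas name two families of compressors that could supply the divergence, CTW and Lempel–Ziv, and analyze the first. The second is attractive because it needs no upper bound on the memory length. Its divergence estimator, due to Ziv and Merhav [4], is consistent for Markov sources, and consistency results now extend to regular $g$-measures and hidden Markov processes [5], [6]. These results concern a fixed pair of sources. Curvature involves sources that approach each other as the sample grows. At step $n^{-1/6}$ the divergence is of order $n^{-1/3}$, while parsing has a bias on the scale $1/\log n$. Everything therefore depends on whether that bias cancels in a second difference.

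Several features of the bias are known. It dominates the error of match-length estimators in simulations [7], and Wyner [8] studied phrase lengths against a fixed database by Poisson approximation. Periodic terms for lattice sources are classical in the analysis of tries and of coding redundancy [9], [10]. The representation of a match length as a renewal passage time with a Gumbel shift, which is used below, is taken from Janson [9]. Closest in spirit are the nearest-neighbour entropy estimators of [11], [12], which subtract match lengths to reduce the bias and retain a periodic remainder on lattice sources. To our knowledge, the curvature of a parsing estimator in the source parameter has not been studied.

Three results are proved here.

1. A necessary and sufficient condition for the parsing estimator of the Fisher information to be consistent (Theorem IV.1).
2. Its exact behaviour at small steps, where the whole matrix is multiplied by one periodic scalar (Theorem IV.2). Periodic terms can cancel in related problems [9, Sec. 7]. This one is shown to survive for every lattice Markov source.
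3. A randomized parsing that attains a polynomial rate on all sources in the class (Theorem IV.4).

Section II fixes the model, Section III defines the estimators, and Section IV states the results. Section V evaluates the periodic factor, and Section VI concludes. The proofs occupy the appendices.

*Notation.* Logarithms are to base $e$, and $t:=\log n$. Matrix norms are Frobenius norms, $\mathrm{Id}$ is an identity matrix, and $\mathbf 1$ is a column of ones. The positive constants $c,C$ depend only on the model family and the probing directions, and may change between occurrences.

## II. Problem Formulation

### A. The Fisher Information Rate

Let $P_\theta$, $\theta\in\mathbb R^d$, be stationary laws on a finite alphabet $\mathcal A$, and write $P_\theta(w)$ for the probability of a word $w$. Fix a target $\theta_0$ and let $Z\sim P_{\theta_0}$. The cross-entropy rate and the entropy rate are
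$$
H(\theta):=-\lim_{k\to\infty}\tfrac1k\,\mathbb E\log P_\theta(Z_{1:k}),\qquad h:=H(\theta_0).
$$
Under the assumptions below, the Fisher information rate $I=I(\theta_0)$ satisfies [1, Lemma III.1]
$$
H(\theta_0+su)=h+\tfrac12s^2I_u+O(|s|^3),\qquad I_u:=u^\top Iu,\quad \|u\|_2=1. \tag{1}
$$

### B. Assumptions

**Assumption II.1 (Simulator).** Independent stationary trajectories can be drawn at any chosen parameter values.

**Assumption II.2 (Source).** On a closed ball $\mathcal N$ centred at $\theta_0$, every $P_\theta$ is Markov of order at most $L$, where $L\ge1$. The transition probabilities are $C^3$ in $\theta$ and lie in $[\delta,1-\delta]$ for some $\delta>0$.

Both follow from the standing assumptions of [1]. The estimators use neither $L$ nor $\delta$.

The states $W_k:=Z_{k-L+1:k}$ form a Markov chain, with transition matrix $\Pi$ and stationary row vector $\pi$. The corresponding objects under $P_\theta$ are $\Pi_\theta$ and $\pi_\theta$. Give each possible transition $x\to y$ the length $-\log\Pi(x,y)$.

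**Definition II.1 (Lattice source).** The source $P_{\theta_0}$ is *lattice* if the lengths of all closed walks belong to $\lambda\mathbb Z$ for some $\lambda>0$. The largest such $\lambda$ is its *span*.

For example, the uniform memoryless source is lattice with span $\log|\mathcal A|$.

### C. Problem Statement

Keep the central differences and the least-squares recovery of [1], and replace CTW by cross parsing. *For which sources and step sizes does the result converge to $I(\theta_0)$, and what does it measure otherwise?*

## III. Parsing-Based Estimation of the Fisher Information

### A. Cross Parsing

Draw a reference path $Z_{1:n}$ at $\theta_0$ and an independent database $X_{1:n}$ at $\theta$. Cut $Z_{1:n}$ into phrases from left to right. Each phrase is the longest prefix of the remaining text that occurs in $X_{1:n}$, or a single letter if no prefix occurs. With $c_n$ the number of phrases, the Ziv–Merhav estimate of $H(\theta)$ is
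$$
\widehat H_n(\theta):=\frac{c_n\log n}{n}.
$$

### B. Least-Squares Recovery

Fix unit vectors $u_1,\dots,u_m$ such that the matrices $u_ju_j^\top$ span the symmetric matrices. Let $\mathcal L$ be the linear least-squares map from $\mathbb R^m$ to symmetric matrices, so that $\mathcal L((u_j^\top Au_j)_j)=A$. Let $[\cdot]_+$ be the projection onto the positive semidefinite cone, which is $1$-Lipschitz. Define
$$
v_j:=\frac{\widehat H_n(\theta_0+\varepsilon_nu_j)+\widehat H_n(\theta_0-\varepsilon_nu_j)-2\widehat H_n(\theta_0)}{\varepsilon_n^2},
\qquad \widehat I_n:=[\mathcal L(v)]_+. \tag{2}
$$
The entropy term is itself a cross parsing, against an independent database drawn at $\theta_0$. Any bias common to the three terms therefore cancels. A similar correction is used in [13].

The step sizes are assumed to satisfy
$$
\varepsilon_n\to0,\qquad \varepsilon_n\ge n^{-a}\ \text{eventually, for some }a<\tfrac14,\qquad \varepsilon_n^2\log n\to\tau\in[0,\infty]. \tag{3}
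$$
The schedule $\varepsilon_n\asymp n^{-1/6}$ of [1] has $\tau=0$.

### C. Random Windows

Let $V$ be a sum of $M:=\lfloor t/10\rfloor$ independent uniform variables on $[0,1]$. Parse $Z_{1:n}$ twice. In pass $i\in\{0,1\}$, draw a fresh copy of $V$ before every phrase, and search only the first $\lfloor ne^{-V-i}\rfloor$ symbols of the database. From the two phrase counts $c_n^{(i)}$ form
$$
\widehat\mu_i:=\min\{n/c_n^{(i)},\,t^2\},\qquad
\widetilde H_n(\theta):=\frac1{\max\{\widehat\mu_0-\widehat\mu_1,\,1/t\}}. \tag{4}
$$
Thus the cross-entropy is read from the growth of the mean phrase length with the window. Let $\widetilde I_n$ be the estimator (2) with $\widetilde H_n$ in place of $\widehat H_n$.

## IV. Consistency and Finite-Sample Analysis

Assumptions II.1 and II.2 hold throughout.

### A. Consistency

**Theorem IV.1 (Consistency criterion).** Suppose that $I(\theta_0)$ is positive definite and that (3) holds. Then $\widehat I_n\to I(\theta_0)$ in probability if and only if
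$$
P_{\theta_0}\text{ is not lattice}\qquad\text{or}\qquad\tau=\infty .
$$
In these cases $\mathbb E\|\widehat I_n-I(\theta_0)\|\to0$.

At small steps the error has a simple form.

**Theorem IV.2 (Periodic factor).** Suppose that $P_{\theta_0}$ is lattice with span $\lambda$ and that (3) holds with $\tau=0$. There is a positive, real-analytic, nonconstant, $\lambda$-periodic function $\Phi$ such that
$$
\mathbb E\bigl\|\widehat I_n-\Phi(\log n)\,I(\theta_0)\bigr\|\to0. \tag{5}
$$
The function $\Phi$ is determined by the single law $P_{\theta_0}$. If that law is memoryless, then
$$
\Phi(\log n)=\lambda\sum_{j\in\mathbb Z}\bigl(ne^{-j\lambda}\bigr)^2\exp\bigl(-ne^{-j\lambda}\bigr). \tag{6}
$$

Both theorems are proved in Appendix E. The mechanism is as follows. The mean phrase length is $t/H(\theta)$ plus a bounded correction, which oscillates in $t$ on a lattice source. A step $\varepsilon$ shifts the log-probability of a phrase by a random amount of variance about $\varepsilon^2I_ut/h$, and this smooths the oscillation. The bounded correction thereby acquires a second derivative of order $t$, as large as that of the leading term.

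### B. Finite-Sample Rate

Lattice parameter values can form a null set and still rule out a rate at many other values.

**Corollary IV.3 (No rate for plain parsing).** Consider the binary chain of [1, Sec. V-A], which repeats its last symbol with probability $p=1/(1+e^{-\theta})$, and take $\varepsilon_n=n^{-1/6}$. Then $\widehat I_n$ is inconsistent exactly on the countable dense set where $\log p/\log(1-p)$ is rational. Moreover, for every positive sequence $r_n\to0$,
$$
\limsup_{n\to\infty}\,r_n^{-1}\,\mathbb E|\widehat I_n-I(\theta_0)|=\infty
$$
for a residual set of $\theta_0\in\mathbb R$.

Random windows remove both defects.

**Theorem IV.4 (Polynomial rate with random windows).** Let $\varepsilon_n\asymp n^{-1/6}$. For every model family, lattice or not, there is $c>0$ such that
$$
\mathbb E\|\widetilde I_n-I(\theta_0)\|=O(n^{-c}).
$$

The proof is in Appendix F. The exponent depends on the family, and the one obtained there is smaller than the exponent $1/3$ for CTW.

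## V. Numerical Illustration

The figures in this section are evaluations of (6), not simulations. They apply to any family that passes through the uniform source at $\theta_0$. The Fourier series of (6) is
$$
\Phi(t)=\sum_{k\in\mathbb Z}\Gamma(2-2\pi ik/\lambda)\,e^{2\pi ikt/\lambda},\qquad\lambda=\log|\mathcal A|.
$$

| Alphabet size | Limiting ratio of $\widehat I_n$ to $I(\theta_0)$ |
|---|---|
| $2$ | oscillates about $1$ with amplitude about $9\times10^{-5}$ |
| $4$ | oscillates about $1$ with amplitude about $0.04$ |
| $256$ | $3.00$ along $n=2\cdot256^j$, and $0.02$ along $n=16\cdot256^j$ |

The second row covers the four-state model of [1, Sec. V-B] at $\theta=0$. A test on binary data would hardly reveal the defect. On bytes, an eightfold increase of the sample can divide the estimate by more than a hundred, however large the sample already is.

## VI. Conclusion

A consistent divergence estimator need not estimate the curvature of the divergence. For cross parsing at small steps, the curvature is correct exactly on non-lattice sources, and is otherwise wrong by a periodic scalar factor. Random windows restore consistency with a polynomial rate. The best exponent attainable by parsing, and the criterion for sources with infinite memory, are not determined here.

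## Appendix A. The Match Matrix

Every entry of $\Pi_\theta^L$ is at least $\delta^L$. Hence $\pi_\theta\ge\delta^L$ is $C^3$ in $\theta$, and $\Pi_\theta^g(x,y)=\pi_\theta(y)(1+O(e^{-cg}))$. The Markov property then gives the following, uniformly on $\mathcal N$.

- **(F1)** For every letter $a$, $\delta\le P_\theta(wa)/P_\theta(w)\le1-\delta$. In particular $P_\theta(w)\le e^{-\delta|w|}$.
- **(F2)** $c\le P_\theta(ww')/(P_\theta(w)P_\theta(w'))\le C$. In particular $c\le P_\theta(aw)/P_\theta(w)\le1-c$.
- **(F3)** The first three derivatives of $\log P_\theta(w)$ in $\theta$ are $O(|w|)$.
- **(F4)** Given all symbols at distance more than $g$ from a block, the block equals $w$ with probability $P_\theta(w)(1+O(e^{-cg}))$.

Let $\mathbb E_x$ denote expectation over $Z$ given $W_1=x$, and put $\mathcal F_k:=\sigma(W_1,\dots,W_k)$. We use Wald's identity for a finite chain. If $f(W_{k-1},W_k)$ has stationary mean $\bar f$ and $T\ge L$ is a bounded stopping time, then
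$$
\mathbb E_x\Bigl[\sum_{L<k\le T}f(W_{k-1},W_k)\Bigm|\mathcal F_L\Bigr]=\bar f\;\mathbb E_x[T\mid\mathcal F_L]+O(\max|f|). \tag{7}
$$
This follows from the Poisson equation and optional stopping.

Put $S_k(\theta):=-\log P_\theta(Z_{1:k})$. Its increments lie in $[\delta,\log(1/\delta)]$. With $F(\xi):=1-\exp(-e^\xi)$, define for real $t\ge0$
$$
G_{xy}(t,\theta):=\mathbb E_x\sum_{k\ge1}F(t-S_k(\theta))\,1\{W_k=y\}. \tag{8}
$$
A *match matrix* is any average of the matrices $G(t,\theta)$ over a bounded range of $t\ge0$.

**Lemma A.1 (Mean phrase length).** For every match matrix $G$, the matrices
$$
K:=\mathrm{Id}+G(\Pi-\mathrm{Id}),\qquad K^*:=\mathrm{Id}+(\Pi-\mathrm{Id})G \tag{9}
$$
satisfy
$$
K\mathbf 1=\mathbf 1,\qquad \pi K^*=\pi,\qquad K_{xy}\ge c,\quad K^*_{xy}\ge c. \tag{10}
$$
The vectors
$$
\nu:=\pi(\mathrm{Id}-K+\mathbf 1\pi)^{-1},\qquad \phi:=(\mathrm{Id}-K^*+\mathbf 1\pi)^{-1}\mathbf 1 \tag{11}
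$$
are positive and bounded, with $\nu\mathbf 1=\pi\phi=1$. With $\mu:=\nu G\phi$,
$$
\nu G=\mu\pi,\qquad G\phi=\mu\mathbf 1. \tag{12}
$$
For any two match matrices,
$$
\widetilde\mu-\mu=\widetilde\nu\,(\widetilde G-G)\,\phi. \tag{13}
$$
Finally, the row sums of $G(t,\theta)$, and hence its value $\mu(t,\theta)$, equal $t/H(\theta)+O(1)$.

*Proof.* Write $F_k:=F(t-S_k(\theta))$ and $F_k^*:=F(t+\log P_\theta(Z_{2:k}))$, with the conventions $F_0=F_1^*=1$. By the Markov property,
$$
K_{xy}=\mathbb E_x\sum_{k\ge1}(F_{k-1}-F_k)1\{W_k=y\},\qquad
K^*_{xy}=\mathbb E_x\sum_{k\ge1}(F^*_k-F_k)1\{W_k=y\}.
$$
All terms are nonnegative. Let $k_0$ be the first $k$ with $S_k(\theta)\ge t$. At $k=k_0+L$ we have $S_k(\theta)\in[t,t+C]$, and $W_k=y$ with probability at least $\delta^L$. Deleting the last or the first letter lowers $S_k(\theta)$ by at least $c$, by (F1) and (F2). Both differences are therefore bounded below at this index. The two equalities in (10) are immediate.

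By the Perron–Frobenius theorem there are unique positive vectors with $\nu K=\nu$, $K^*\phi=\phi$ and $\nu\mathbf 1=\pi\phi=1$. The eigenvalue $1$ is simple, so the inverses in (11) exist and give these vectors. Also $\phi\le\delta^{-L}$.

The eigenvector equations read $\nu G(\Pi-\mathrm{Id})=0$ and $(\Pi-\mathrm{Id})G\phi=0$. This gives (12), and (13) follows from (12). Lastly, $\sum_kF_k=k_0+O(1)$ on every path, and (7) gives $H(\theta)\mathbb E_xk_0=t+O(1)$. ∎

The pairs $(K,K^*)$ satisfying (10) form a compact convex set. On it, (11) defines rational maps with bounded derivatives of every order.

## Appendix B. Approximation of the Phrase Count

We use the following Poisson approximation [14, Thm. 1]. Let $\chi_i$ be indicators with means $p_i$, and let $N_i\ni i$ be sets of indices. Then
$$
\Bigl|\Pr\Bigl(\sum_i\chi_i=0\Bigr)-e^{-\sum_ip_i}\Bigr|
\le\sum_i\sum_{j\in N_i}p_ip_j+\sum_i\sum_{j\in N_i\setminus\{i\}}\mathbb E\chi_i\chi_j+\sum_i\mathbb E\bigl|\mathbb E[\chi_i-p_i\mid\chi_j,\,j\notin N_i]\bigr|. \tag{14}
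$$

**Lemma B.1 (Missing words).** Let $X\sim Q:=P_\theta$, and put
$$
Y_w:=1\{w\text{ does not occur in }X_{1:\lfloor N\rfloor}\}-e^{-NQ(w)}.
$$
Uniformly over $\theta\in\mathcal N$, $k=O(\log N)$ and functions $|f|\le1$,
$$
\mathbb E\Bigl|\sum_{|w|=k}Q(w)f(w)Y_w\Bigr|=O(N^{-1/2}\log^4N).
$$

*Proof.* Put $q:=N^{-1}\log^3N$. Suppose first that $Q(w)>q$. By (F2), each of $\lfloor N/k\rfloor$ consecutive blocks equals $w$ with conditional probability at least $cq$. Hence $\mathbb E|Y_w|\le2e^{-c\log^2N}$, and these words are negligible. All remaining sums run over words with $Q(w)\le q$.

Apply (14) to the occurrences of a set of one or two such words. Take neighbourhoods of radius $R=k+\lceil C\log N\rceil$, with $C$ so large that (F4) makes the last term of (14) at most $1/N$. Replacing the number of positions by $N$ changes the exponent by at most $2kq$. Define
$$
J(w,w'):=\sum_{j=1}^R\Pr(X_{1:k}=w,\ X_{j+1:j+k}=w').
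$$
Expanding the product $Y_wY_{w'}$ gives, for $w\ne w'$,
$$
|\mathbb EY_wY_{w'}|\le CNRq^2+CN\bigl[J(w,w')+J(w',w)+J(w,w)+J(w',w')\bigr].
$$
Clearly $\sum_{w,w'}Q(w)Q(w')J(w,w')\le Rq^2$.

For the self-overlaps, suppose that $X_{1:k}=X_{j+1:j+k}=w$. Then $w$ is the length-$k$ prefix of $zzz\cdots$, where $z=X_{1:j}$. So $z$ determines $w$, and $Q(zw)\le CqQ(z)$ by (F2). Summing over $z$ and $j$ gives $\sum_wQ(w)J(w,w)\le CRq^2$.

The terms with $w=w'$ contribute at most $\sum_wQ(w)^2\le q$. The second moment of the sum is thus at most $q+CNRq^2=O(N^{-1}\log^7N)$. ∎

**Lemma B.2 (Phrase count).** Let $\eta\in[0,\frac12]$, and let $V$ be a random variable with $0\le V\le\eta t+1$. Parse with an independent window $\lfloor e^{t-V}\rfloor$ for every phrase. Let $\mu$ belong to the match matrix $G:=\mathbb E\,G(t-V,\theta)$. Then, uniformly for $\|\theta-\theta_0\|\le\varepsilon_n\to0$,
$$
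\mathbb E\,|c_n/n-1/\mu|\le n^{-(1-\eta)/2+o(1)}.
$$

*Proof.* Extend $Z$ to an infinite path, and let $1=a_1<a_2<\cdots$ be the starting points of its phrases. Then $c_n=\#\{j:a_j\le n\}$. The time $a_{j+1}$ is the first $b>a_j$ for which $Z_{a_j:b}$ is absent from the window. It is therefore a stopping time, given the database and the windows. Put
$$
\widehat G_{xy}:=\mathbb E_x\Bigl[\sum_{1\le k<a_2}1\{W_k=y\}\Bigm|X\Bigr].
$$

*Step 1 (the database).* For $k\ge2$, the event $k<a_2$ says that $Z_{1:k}$ occurs in the window. A window contains at most $n$ words of length $k$, so
$$
\Pr\nolimits_x(a_2>k\mid X)\le Cne^{-\delta k}. \tag{15}
$$
Also $F(t-S_k)\le ne^{-\delta k}$. The indices $k>3t/\delta$ thus contribute $O(1/n)$ to $\widehat G-G$, and so does $k=1$. For the other indices, (F3) gives
$$
\Pr\nolimits_x(Z_{1:k}=w,\,W_k=y)\le CP_{\theta_0}(w)\le n^{o(1)}P_\theta(w).
$$
Apply Lemma B.1 with $N=e^{t-V}$, sum over $k$, and average over $V$. This yields $\mathbb E\|\widehat G-G\|\le n^{-(1-\eta)/2+o(1)}$.

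*Step 2 (the text).* Let $A_j:=\sum_{a_j\le i<a_{j+1}}\phi(W_i)$. Condition on $X$ and on the history up to time $a_j$. By (12), the conditional mean of $A_j$ is
$$
(\widehat G\phi)(W_{a_j})=\mu+O(\|\widehat G-G\|).
$$
By (15), its conditional second moment is $O(t^2)$. The event $\{j\le c_n\}$ is determined by the same history, and $c_n\le n$. Orthogonality of martingale differences gives
$$
\mathbb E\Bigl|\sum_{j\le c_n}A_j-c_n\mu\Bigr|\le Ct\sqrt n+Cn\,\mathbb E\|\widehat G-G\|.
$$
The sum on the left differs from $\sum_{i\le n}\phi(W_i)$ by at most $\max_{j\le n}A_j$, whose mean is $O(t\sqrt n)$. Since $\pi\phi=1$, geometric mixing gives $\mathbb E|\sum_{i\le n}\phi(W_i)-n|\le C\sqrt n$. Divide by $n\mu$, noting that $\mu\asymp t$. ∎

## Appendix C. Curvature of the Match Matrix

In this appendix $t\to\infty$ through real values, and $u$ is a fixed unit vector. Abbreviate $S_k(s):=S_k(\theta_0+su)$, $S_k:=S_k(0)$ and $G_s:=G(t,\theta_0+su)$. Dots denote derivatives in $s$ at $0$.

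### A. Renewal Estimates

For $r=1,2$ put $\kappa_r(\xi):=\exp(r\xi-e^\xi)$. Then $\int\kappa_r=1$, $F'=\kappa_1$ and $F''=\kappa_1-\kappa_2$.

In the lattice case, let $\alpha(y)$ be the length of some walk from a fixed state to $y$. Every transition then satisfies $-\log\Pi(x,y)\equiv\alpha(y)-\alpha(x)\pmod\lambda$. Hence, for $k\ge L$,
$$
W_k=y\ \Longrightarrow\ S_k+\gamma_y\in\lambda\mathbb Z,\qquad \gamma_y:=\log\pi(W_L)+\alpha(W_L)-\alpha(y).
$$
The variable $\gamma_y$ is $\mathcal F_L$-measurable and takes finitely many values. Define the $\lambda$-periodic functions
$$
\varphi_r(\xi):=\lambda\sum_{j\in\mathbb Z}\kappa_r(\xi-j\lambda),\qquad
\Psi(\xi):=\lambda\sum_{j\in\mathbb Z}\bigl[F(\xi-j\lambda)-1\{j<0\}\bigr]-\xi. \tag{16}
$$
In the non-lattice case put $\varphi_r:=1$, $\Psi:=0$ and $\gamma_y:=0$. In both cases $\Psi'=\varphi_1-1$.

The values of $S_k$ at successive visits $k\ge L$ to $y$ form a delayed renewal process. Its delay and increments have exponential tails, and its mean increment is $\bar m=h/\pi(y)$. Any closed walk can be inserted into a closed walk through $y$. The increments are therefore non-arithmetic for a non-lattice source, and have span $\lambda$ otherwise.

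We use the two classical renewal theorems in the following form.

- In the non-arithmetic case, the expected sum of $\kappa(t-\cdot)$ over the renewal points tends to $\bar m^{-1}\int\kappa$, for every continuous $\kappa(\xi)=O(e^{-|\xi|})$ [15, Ch. XI], [9, Thm. A.7].
- In the arithmetic case, the probability of a renewal at the $j$th point of the supporting coset tends to $\lambda/\bar m$. With exponential tails the convergence is geometric [16, Thm. 15.1.1].

**Lemma C.1.** Let $T:=\min\{k:S_k\ge t-t^{1/4}\}$. Uniformly over paths and over $|t'-t|\le t^{1/4}/2$,
$$
\mathbb E_x\Bigl[\sum_k\kappa_r(t'-S_k)1\{W_k=y\}\Bigm|\mathcal F_T\Bigr]=\frac{\pi(y)}h\,\varphi_r(t'+\gamma_y)+o(1). \tag{17}
$$
In the lattice case there are constants $b_{xy}$ such that
$$
G_0=\frac th\mathbf 1\pi+B(t)+o(1),\qquad B_{xy}(t):=b_{xy}+\frac{\pi(y)}h\,\mathbb E_x\Psi(t+\gamma_y). \tag{18}
$$

*Proof.* The terms $k<T$ in (17) total $O(e^{-t^{1/4}/2})$. After time $T$ the renewal process restarts with one of finitely many delay laws, and $t'-S_T\to\infty$ uniformly. The renewal theorems give (17). In the lattice case the error is uniform in the phase, because $\kappa_r$ has exponential tails.

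For (18), condition on $W_L$, and let $q_j$ be the probability of a renewal at $j\lambda-\gamma_y$. The sequence $q_j-\lambda\pi(y)h^{-1}1\{j\ge0\}$ is absolutely summable. Its contribution to $\sum_jq_jF(t+\gamma_y-j\lambda)$ thus converges to a constant. So do the terms $k<L$ of (8). Finally, $\lambda\sum_{j\ge0}F(\xi-j\lambda)=\xi+\Psi(\xi)+o(1)$ as $\xi\to\infty$. ∎

The first three derivatives of $F$ are $O(e^{-|\xi|})$. We combine this with an elementary bound, valid for every sequence $(z_k)$ with increments at least $\delta$:
$$
\sum_ke^{-|t-z_k|}\,|k-T|^j\le C(1+|t-z_T|)^j,\qquad j=0,1,2. \tag{19}
$$
It follows from $\delta|k-T|\le|t-z_k|+|t-z_T|$.

For $k>L$, the increments of $\dot S_k$ are bounded martingale differences. Their conditional variance equals the conditional mean of the increments of $\ddot S_k$, and its stationary mean is $I_u$. Optional stopping and (7) therefore give
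$$
\mathbb E_x[\dot S_T\mid\mathcal F_L]=O(1),\qquad
\mathbb E_x[\dot S_T^2\mid\mathcal F_L]=\frac{I_ut}h+o(t),\qquad
\mathbb E_x[\ddot S_T\mid\mathcal F_L]=\frac{I_ut}h+o(t). \tag{20}
$$

### B. Small Steps

**Lemma C.2.** If $s^2t\to0$, then $G_s=G_0+s\dot G+\frac12s^2\ddot G+o(s^2t)$, where
$$
\dot G=o(\sqrt t),\qquad \ddot G_{xy}=-\frac{I_ut}{h^2}\,\pi(y)\,\mathbb E_x\varphi_2(t+\gamma_y)+o(t).
$$

*Proof.* The first three derivatives of the $k$th term of (8) are $O(k^3e^{t-\delta k})$. We may therefore differentiate termwise, and the indices $k>3t/\delta$ are negligible.

For the other indices and $|s|\le t^{-1/2}$, (F3) gives $|S_k'(s)|\le\max_{j\le3t/\delta}|\dot S_j|+C\sqrt t$. By Burkholder's inequality this bound has $L^3$ norm $O(\sqrt t)$. Also $S_k''(s)$ and $S_k'''(s)$ are $O(t)$. With (19) for $j=0$, we get $\|\partial_s^3G_s\|\le Ct^{3/2}$. The Taylor remainder is thus $O(|s|^3t^{3/2})=o(s^2t)$.

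The derivatives at zero are
$$
\dot G_{xy}=-\mathbb E_x\sum_kF'(t-S_k)\dot S_k\,1\{W_k=y\},
$$
$$
\ddot G_{xy}=\mathbb E_x\sum_k\bigl[F''(t-S_k)\dot S_k^2-F'(t-S_k)\ddot S_k\bigr]1\{W_k=y\}.
$$
Replace $\dot S_k,\ddot S_k$ by $\dot S_T,\ddot S_T$. Both sequences have bounded increments. By (19) and (20), the replacement changes $\dot G$ by $O(t^{1/4})$ and $\ddot G$ by $O(t^{3/4})$.

Now condition on $\mathcal F_T$ and use (17). With $\varphi_r$ evaluated at $t+\gamma_y$,
$$
\dot G_{xy}=-\frac{\pi(y)}h\mathbb E_x[\varphi_1\dot S_T]+o(\sqrt t),\qquad
\ddot G_{xy}=\frac{\pi(y)}h\mathbb E_x\bigl[(\varphi_1-\varphi_2)\dot S_T^2-\varphi_1\ddot S_T\bigr]+o(t).
$$
Since $\gamma_y$ is $\mathcal F_L$-measurable, (20) completes the proof. ∎

### C. Critical Steps

**Lemma C.3.** Suppose that $s^2t\to\tau\in(0,\infty)$, and put $\sigma^2:=\tau I_u/h$. Let $\Psi_\sigma(\xi):=\mathbb E\Psi(\xi-\Delta)$, where $\Delta$ is normal with mean $\sigma^2/2$ and variance $\sigma^2$. Then
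$$
(G_s-G_0)_{xy}=\frac{\pi(y)}h\Bigl(-\frac{\sigma^2}2+\mathbb E_x(\Psi_\sigma-\Psi)(t+\gamma_y)\Bigr)+o(1).
$$

*Proof.* Put $\Delta_k:=S_k(s)-S_k$. Then
$$
\Delta_T=s\dot S_T+\tfrac12s^2\ddot S_T+O(|s|^3t),
$$
which is bounded in $L^2$. By the law of large numbers, $T/t\to1/h$ and $\ddot S_T/t\to I_u/h$. The martingale central limit theorem and Anscombe's theorem then show that, given $\mathcal F_L$, $\Delta_T$ converges in law to $\Delta$.

Next replace $\Delta_k$ by $\Delta_T$ in $F(t-S_k-\Delta_k)$. We have $|\Delta_k-\Delta_T|\le C|s||k-T|$. For each $\vartheta\in[0,1]$, the sequence $S_k+\Delta_T+\vartheta(\Delta_k-\Delta_T)$ has increments at least $\delta$. Integrating the derivative in $\vartheta$ and using (19) bounds the total change by $C|s|(t^{1/4}+|\Delta_T|)$. Its mean tends to zero. Consequently,
$$
(G_s-G_0)_{xy}=-\mathbb E_x\int_0^{\Delta_T}\mathbb E_x\Bigl[\sum_k\kappa_1(t-\xi-S_k)1\{W_k=y\}\Bigm|\mathcal F_T\Bigr]d\xi+o(1).
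$$
The integrand is bounded, so the event $|\Delta_T|>t^{1/4}/2$ contributes $o(1)$. Off that event, (17) applies. Since $\varphi_1=1+\Psi'$, the right side equals
$$
\frac{\pi(y)}h\,\mathbb E_x\bigl[-\Delta_T+\Psi(t+\gamma_y-\Delta_T)-\Psi(t+\gamma_y)\bigr]+o(1).
$$
The translates of $\Psi$ are uniformly bounded and Lipschitz, and $\Delta_T$ is uniformly integrable. We may therefore replace $\Delta_T$ by its limit. ∎

## Appendix D. The Oscillation Does Not Cancel

Assume here that the source is lattice. Adding a multiple of $\mathbf 1\pi$ to $G$ leaves (9) unchanged. Passing to the limit along $t+j\lambda$ in (18) shows that the matrices (9) built from $B(t)$ satisfy (10). Let $\nu_t,\phi_t$ be the corresponding vectors (11), and define
$$
\Phi_r(t):=\sum_{x,y}\nu_t(x)\pi(y)\phi_t(y)\,\mathbb E_x\varphi_r(t+\gamma_y),\qquad r=1,2. \tag{21}
$$
These functions are positive, real-analytic and $\lambda$-periodic. Each is a convex combination of translates of $\varphi_r$. The weights depend on $t$, however, and could conceivably offset the oscillation.

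We exclude this by complex analysis. Let $\mathcal R$ be the ring of holomorphic functions on $\operatorname{Re}z>0$ such that, for some $C_p$,
$$
p(e^\lambda z)=p(z),\qquad |p(z)|\le C_p\Bigl(1+\log\frac{|z|}{\operatorname{Re}z}\Bigr)^{C_p}.
$$
If $E$ is entire and $\lambda$-periodic, then $E(\log z)$ is bounded and so belongs to $\mathcal R$.

The ring also contains $\Psi(\log z+\beta)$ for real $\beta$. By scaling, it suffices to check this for $\beta=0$ and $1\le|z|\le e^\lambda$. The terms $j\ge0$ of (16) then have a bounded sum. The terms $j<0$ are bounded in total by
$$
\lambda\sum_{k\ge1}\exp(-e^{k\lambda}\operatorname{Re}z)\le C\Bigl(1+\log\frac{|z|}{\operatorname{Re}z}\Bigr).
$$

**Lemma D.1 (Independence of translates).** Let $r\in\{1,2\}$, and let the reals $\beta_1,\dots,\beta_J$ be distinct modulo $\lambda$. If $p_0,\dots,p_J\in\mathcal R$ and
$$
\sum_{j=1}^Jp_j(z)\,\varphi_r(\log z+\beta_j)=p_0(z), \tag{22}
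$$
then $p_1=\dots=p_J=0$.

*Proof.* We rescale near points of maximum modulus, as in Wiman–Valiron theory. Suppose that $p:=(p_1,\dots,p_J)$ is not identically zero.

*Step 1 (choice of points).* For $0<\rho<1$, let $\mathfrak m(\rho)>0$ be the maximum of $\|p\|_2$ on the sector $\operatorname{Re}z\ge\rho|z|$, $z\ne0$. It exists by scale invariance. By the maximum principle it is attained on the boundary of the sector.

For each integer $l\ge2$ there is $\rho_l\le1/l$ with
$$
\mathfrak m(\rho_l/l)\le(1+1/l)\,\mathfrak m(\rho_l).
$$
Otherwise $\mathfrak m(l^{-k})$ would grow exponentially in $k$, contrary to the definition of $\mathcal R$. Choose a boundary maximizer $x_l+iy_l$ for $\rho_l$ with $x_l\in[1,e^\lambda]$. Its modulus is $x_l/\rho_l$, so $|y_l|\to\infty$.

*Step 2 (the coefficients become constant).* Put $f_l(\zeta):=p(\zeta+iy_l)/\mathfrak m(\rho_l)$. Any compact subset of the half-plane, shifted by $iy_l$, eventually lies in the sector with parameter $\rho_l/l$. On that set $\|f_l\|_2\le1+1/l$.

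By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $f$ with $\|f\|_2\le1$. We may assume that $x_l\to x$, and then $\|f(x)\|_2=1$. The maximum principle gives $\langle f(\zeta),f(x)\rangle\equiv1$. Hence $f$ is a constant unit vector $(f^{(1)},\dots,f^{(J)})$.

*Step 3 (the limiting identity).* With $a_{jk}:=e^{\beta_j+k\lambda}$,
$$
\varphi_r(\log z+\beta_j)=\lambda z^r\sum_{k\in\mathbb Z}a_{jk}^re^{-a_{jk}z}.
$$
By a diagonal argument, assume that $e^{-ia_{jk}y_l}\to\omega_{jk}$ for all $j,k$, where $|\omega_{jk}|=1$. Set $z=\zeta+iy_l$ in (22) and divide by $\lambda z^r\mathfrak m(\rho_l)$. The right side tends to zero, because $p_0$ grows at most as a power of $\log|y_l|$. Dominated convergence gives
$$
\sum_{j,k}f^{(j)}\omega_{jk}\,a_{jk}^r\,e^{-a_{jk}\zeta}=0.
$$
On the line $\operatorname{Re}\zeta=1$ this is an absolutely convergent trigonometric series with distinct frequencies $a_{jk}$. All its coefficients must vanish, which contradicts $\|f\|_2=1$. ∎

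Let $\mathcal M$ be the field of quotients of entire $\lambda$-periodic functions. It contains the constants and is closed under differentiation.

**Lemma D.2.** None of the functions $\Phi_1$, $\Phi_2$ and $g_0(t):=\nu_tB(t)\phi_t$ belongs to $\mathcal M$.

*Proof.* Apply Cramer's rule in (11), and group the terms of (21) by the value of $\gamma_y$ modulo $\lambda$. This gives
$$
p\,\Phi_r=\sum_jp_j\,\varphi_r(\cdot+\beta_j),\qquad \sum_jp_j=p.
$$
Here $p$ and the $p_j$ are polynomials in the entries of $B$, and $p$ has no real zero. As functions of $z=e^t$, they belong to $\mathcal R$.

Suppose that $\Phi_r=E_1/E_2$ with $E_1,E_2$ entire and periodic. Then $\sum_jE_2p_j\,\varphi_r(\cdot+\beta_j)=E_1p$ for real $t$, and hence throughout $\operatorname{Re}z>0$. Lemma D.1 gives $E_2p_j=0$ for all $j$. So $E_2p=0$, a contradiction.

As in (12), $\nu_tB=g_0\pi$ and $B\phi_t=g_0\mathbf 1$. Since $\nu_t'\mathbf 1=\pi\phi_t'=0$, we obtain $g_0'=\nu_tB'\phi_t=(\Phi_1-1)/h$. Therefore $g_0\notin\mathcal M$. ∎

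## Appendix E. Proofs of the Consistency Results

*Proof of Theorems IV.1 and IV.2.* Write $\varepsilon=\varepsilon_n$. Let $\mu_s,\nu^{(s)},\phi^{(s)}$ belong to the match matrix $G_s$, and put
$$
D_u:=\frac1{\varepsilon^2}\Bigl(\frac t{\mu_\varepsilon}+\frac t{\mu_{-\varepsilon}}-\frac{2t}{\mu_0}\Bigr).
$$
Lemma B.2 with $V=0$ and condition (3) give $\mathbb E|v_j-D_{u_j}|\le n^{2a-1/2+o(1)}$. Hence
$$
\mathbb E\bigl\|\widehat I_n-[\mathcal L((D_{u_j})_j)]_+\bigr\|\to0. \tag{23}
$$
It remains to evaluate $D_u$. Since $\mu_s\sim t/h$,
$$
D_u=-\frac{h^2+o(1)}{\varepsilon^2t}\sum_\pm(\mu_{\pm\varepsilon}-\mu_0)+O\Bigl(\frac{\max_\pm|\mu_{\pm\varepsilon}-\mu_0|^2}{\varepsilon^2t^2}\Bigr). \tag{24}
$$

*Step 1 ($\tau=\infty$).* Lemma A.1 gives $t/\mu_s=H(\theta_0+su)+O(1/t)$. By (1),
$$
D_u=I_u+O(\varepsilon)+O\bigl(1/(\varepsilon^2t)\bigr)\to I_u .
$$

*Step 2 ($\tau=0$).* Lemma C.2 gives $\|G_{\pm\varepsilon}-G_0\|=o(\varepsilon\sqrt t)$. By (13) and the Lipschitz property of (11),
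$$
\mu_{\pm\varepsilon}-\mu_0=\nu^{(0)}(G_{\pm\varepsilon}-G_0)\phi^{(0)}+o(\varepsilon^2t).
$$
Adding the two signs cancels $\dot G$. Then (24) becomes
$$
D_u=I_u\sum_{x,y}\nu^{(0)}(x)\pi(y)\phi^{(0)}(y)\,\mathbb E_x\varphi_2(t+\gamma_y)+o(1).
$$
In the non-lattice case the sum equals $1$, and consistency follows.

In the lattice case the sum is $\Phi_2(t)+o(1)$, by (18). This proves (5) with $\Phi:=\Phi_2$, which is nonconstant by Lemma D.2. Every residue modulo $\lambda$ is a limit point of $\log n$. If $I\ne0$, the estimator thus converges to a wrong value along a subsequence.

For a memoryless lattice source, the log-probability of every letter lies in $\lambda\mathbb Z$. So $\gamma_y\in\lambda\mathbb Z$ and $\Phi=\varphi_2$, which is (6).

*Step 3 ($0<\tau<\infty$).* In the non-lattice case, Lemma C.3 and (13) give $\mu_{\pm\varepsilon}-\mu_0\to-\sigma^2/(2h)$. By (24), $D_u\to h\sigma^2/\tau=I_u$.

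In the lattice case, let $B_\sigma$ be $B$ with $\Psi_\sigma$ in place of $\Psi$. Then
$$
G_{\pm\varepsilon}=\frac{t-\sigma^2/2}h\,\mathbf 1\pi+B_\sigma(t)+o(1).
$$
As before, the matrices (9) built from $B_\sigma(t)$ satisfy (10). Define $g_\sigma$ from $B_\sigma$ as $g_0$ was defined from $B$. Positive definiteness of $I$ gives $\sigma>0$, so the Gaussian convolution $\Psi_\sigma$ is entire. Hence $g_\sigma\in\mathcal M$.

Now $\mu_{\pm\varepsilon}-\mu_0=-\sigma^2/(2h)+g_\sigma(t)-g_0(t)+o(1)$. Let $\sigma_j$ correspond to $u_j$. Since $\mathcal L(\mathbf 1)=\mathrm{Id}$, equation (24) yields
$$
\mathcal L((D_{u_j})_j)=I+\frac{2h^2}\tau\Bigl[g_0(t)\,\mathrm{Id}-\mathcal L\bigl((g_{\sigma_j}(t))_j\bigr)\Bigr]+o(1).
$$
The bracket is continuous and periodic. It is not identically zero, because $g_0\notin\mathcal M$. For positive definite $I$, the equation $[A]_+=I$ forces $A=I$. By (23), the estimator again has a wrong limit along a subsequence. ∎

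*Proof of Corollary IV.3.* Here $I=p(1-p)>0$. The lengths of closed walks generate the same group as $\log p$ and $2\log(1-p)$. The source is therefore lattice exactly when $\log p/\log(1-p)$ is rational. This ratio is continuous and strictly monotone in $\theta$, so Theorem IV.1 gives the first claim.

For fixed $n$, the mean error is a finite sum of continuous functions of $\theta_0$. For each $k$, consider the set of $\theta_0$ at which it exceeds $kr_n$ for some $n\ge k$. This set is open and contains every lattice point, so it is dense. The intersection over $k$ is residual. ∎

## Appendix F. Proof of the Polynomial Rate

For $i=0,1$ let $\bar G_i:=\mathbb E\,G(t-V-i,\theta)$, with $V$ as in Section III-C. Let $\bar\mu_i(\theta)$ be the corresponding value from Lemma A.1.

**Lemma F.1.** Uniformly on $\mathcal N$, $\ \bar\mu_0(\theta)-\bar\mu_1(\theta)=1/H(\theta)+O(n^{-c})$.

*Proof.* By (13), it suffices to show that $\bar G_0-\bar G_1=\mathbf 1\pi/H(\theta)+O(n^{-c})$.

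*Step 1 (integral representation).* Let $Y$ be standard Gumbel, so that $F(\xi)=\Pr(Y\ge-\xi)$. Let $U$ be uniform on $[0,1]$, with $Y,U,V$ independent, and let $f$ be the density of $Y-U-V$. Then
$$
(\bar G_0-\bar G_1)_{xy}=\mathbb E_x\sum_kf(S_k(\theta)-t)\,1\{W_k=y\}.
$$
The moment generating function of $f$ is $\Gamma(1-z)\omega(z)^{M+1}$, where $\omega(z):=(1-e^{-z})/z$. Laplace inversion gives
$$
\bar G_0-\bar G_1=\frac1{2\pi i}\int_{\operatorname{Re}z=1/t}\Gamma(1-z)\,\omega(z)^{M+1}e^{zt}R(z)\,dz, \tag{25}
$$
where $R_{xy}(z):=\mathbb E_x\sum_ke^{-zS_k(\theta)}1\{W_k=y\}$. On this line the series converges absolutely, $\|R\|\le Ct$, and $\Gamma(1-z)$ decays exponentially. This justifies exchanging sum and integral.

*Step 2 (the pole at zero).* Put $\Pi^{(z)}(x,y):=\Pi(x,y)\Pi_\theta(x,y)^z$ on possible transitions, and zero elsewhere. Splitting the series at $k=L$ gives
$$
R(z)=R_0(z)+R_1(z)(\mathrm{Id}-\Pi^{(z)})^{-1},
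$$
with $R_0,R_1$ entire and $R_1(0)\mathbf 1=\mathbf 1$. The simple eigenvalue $1$ of $\Pi$ perturbs to $1-H(\theta)z+O(z^2)$. Thus $R$ has a simple pole at $0$, with residue $\mathbf 1\pi/H(\theta)$.

The function $z^{-1}\det(\mathrm{Id}-\Pi^{(z)})$ is jointly continuous in $(z,\theta)$ and nonzero at $z=0$. By compactness there is $r_0\in(0,\frac14)$ such that $zR(z)$ is holomorphic and bounded on $|z|\le2r_0$, uniformly in $\theta$.

*Step 3 (a detour around the pole).* We have $\sup_{|y|\ge r_0}|\omega(iy)|<1$ and $|\omega(x+iy)-\omega(iy)|\le e^{|x|}-1$. Choose $\eta\in(0,r_0)$ and $q<1$ such that $|\omega|\le q$ whenever $|\operatorname{Re}z|\le\eta$ and $|\operatorname{Im}z|\ge r_0$.

For $t>1/\eta$, replace the segment $|\operatorname{Im}z|\le r_0$ in (25) by the other three sides of the rectangle that reaches $\operatorname{Re}z=-\eta$. The pole contributes $\mathbf 1\pi/H(\theta)$. The two horizontal sides and the two infinite rays contribute $O(tq^M)$. On the left side $|\omega|\le e^\eta$, so it contributes $O(e^{\eta(M-t)})$. Both errors are $O(n^{-c})$, since $M=\lfloor t/10\rfloor$. ∎

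*Proof of Theorem IV.4.* The map (4) is Lipschitz in $(c_n^{(0)}/n,\,c_n^{(1)}/n)$ with constant $O(t^6)$. At the point $(1/\bar\mu_0,1/\bar\mu_1)$ its truncations are inactive for large $n$, by Lemmas A.1 and F.1. Lemma B.2 with $\eta=1/10$ therefore gives, at every probed parameter value,
$$
\mathbb E\bigl|\widetilde H_n(\theta)-(\bar\mu_0-\bar\mu_1)^{-1}\bigr|\le n^{-9/20+o(1)}.
$$

Let $e(s)$ be the value of $(\bar\mu_0-\bar\mu_1)^{-1}-H$ at $\theta_0+su$. On a fixed interval around $0$, Lemma F.1 gives $|e|\le Cn^{-c}$. By (F3), the first three derivatives of $\bar G_i$ are $O(t^C)$. The maps (11) have bounded derivatives, so $|e'''|\le Ct^C$. Taylor's theorem gives, for all small $s$,
$$
\Bigl|\frac{e(s)+e(-s)-2e(0)}{s^2}-e''(0)\Bigr|\le C|s|\,t^C .
$$
Taking $s=n^{-c/3}$ shows that $|e''(0)|\le Cn^{-c/3}t^C$. Taking $s=\varepsilon_n$ and using (1), we see that each directional measurement differs from $I_{u_j}$ in mean by at most
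$$
n^{1/3-9/20+o(1)}+C\bigl(n^{-c/3}+n^{-1/6}\bigr)t^C .
$$
This is bounded by a negative power of $n$. Applying the Lipschitz map $[\mathcal L(\cdot)]_+$ completes the proof. ∎
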